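\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{Sharp limits of acceleration by stable relaxation weights,\\ with applications to B-spline curve and surface fittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized progressive iterative approximation fits data by adjusting one block of control points at a time. We determine how much such an iteration can gain from the order of the blocks and from relaxation weights, when the block problems are solved exactly and the weights lie in the stable range $[0,2]$. Let $\lambda$ be the smallest positive eigenvalue of the block-normalized normal matrix. For $q\ge3$ blocks and $\lambda\to0$, the best worst-case convergence factor per step, over least-squares problems of all sizes and ranks, is $1-(2+o(1))\lambda/(q-2)$. A simple randomized method attains this factor in root mean square, and no choice of order and weights improves on it, even with knowledge of the solution. For problems of full column rank, a pattern of block overlaps guarantees Young's square-root acceleration if and only if no data point is shared by three blocks. For B-spline curves and gridded surfaces of full column rank, with consecutive blocks at least as long as the degree, $O(\lambda^{-1/2})$ rounds halve the error. For surfaces of degree at least two with scattered data, order $\lambda^{-2/3}$ rounds can be necessary at full rank, and order $1/(\lambda\log(1/\lambda))$ rounds without the rank condition.
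\end{abstract}

\section{Introduction}

Progressive iterative approximation computes a fitting curve or surface by repeatedly moving its control points; see the survey \cite{LMD}. Its least-squares version (LSPIA) \cite{DL} moves all control points at once, and needs a number of iterations proportional to the condition number of the normal matrix. Storing information from the previous step reduces this number to its square root, as in the method with memory (MLSPIA) \cite{HW}.

Wu and Liu \cite{WL} introduced a local method, the randomized progressive iterative approximation (RPIA), which moves one randomly selected block of control points. They proved that the expected iterate converges to the least-squares fit. In their conclusion they proposed a weighted RPIA, in the hope that suitable weights would accelerate it as MLSPIA accelerates LSPIA.

There is a classical reason for this hope. Young \cite{Young} showed that successive over-relaxation (SOR) achieves the square-root acceleration without any memory, provided that the unknowns split into two classes that can each be solved for exactly. This is his Property A; see \cite{AGZ} for blocks, and \cite{FG,PY} for recent results on two subspaces and two blocks. The optimal weight lies in $[0,2]$, the range in which no step increases the fitting error. Acceleration is also known for other special matrices, such as Stieltjes matrices \cite{Kahan} and the nine-point Laplacian \cite{ALY}. For general matrices, the rate of the unweighted random order is known \cite{LL}, and the unweighted cyclic order can be much slower \cite{SY}. These results do not say what the best order and the best weights can achieve with more than two blocks. That case arises immediately for surfaces, where four blocks of control points meet at a corner.

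We answer this question for exact block solves and weights in $[0,2]$. The difficulty of a problem is measured by its gap $\lambda$, the smallest positive eigenvalue of the block-normalized normal matrix. A round is a sequence of steps that uses each block at most once. The contributions are as follows.

\begin{enumerate}[(1)]
\item {\sf The optimal worst-case rate.} Over all least-squares problems with $q\ge3$ blocks, of any size and rank, the best convergence factor per step is
\[
1-\frac{2\lambda}{q-2}\bigl(1+O(\sqrt\lambda)\bigr),\qquad \lambda\to0
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}). It is attained in root mean square by the weight $2-\sqrt\lambda$ and a random order that never uses the same block twice in succession. The lower bound covers all orders and weights, however they are chosen.

\item {\sf A converse to Young's theorem for least squares.} At full column rank, SOR in any cyclic order halves the error in $O(\lambda^{-1/2})$ rounds if no data point is shared by three blocks. Every overlap pattern that permits such a point contains full-rank problems on which all orders and weights need $\Omega(\lambda^{-1})$ rounds (Theorems \ref{thm:curve} and \ref{thm:dich}).

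\item {\sf Gridded and scattered data.} The Kronecker structure of gridded data overcomes this obstruction. At full column rank, a random number of sweeps in Gray-code order gives the square-root acceleration for surfaces and volumes (Theorem \ref{thm:gray}). For scattered data and degree at least two, this is impossible in general. On a regular partition of the control net, $\Omega(\lambda^{-2/3})$ rounds can be needed at full rank, and $\Omega(1/(\lambda\log(1/\lambda)))$ rounds otherwise (Theorem \ref{thm:scattered}).
\end{enumerate}

Several ideas come from other subjects. The lower bound in (1) uses a finite section of the representation associated with Haagerup's positive definite function $r^{|g|}$ \cite{Haagerup,PS}. It was suggested by the link between nonamenability and square-root growth of orbits \cite{GK}. The matching method is modeled on non-backtracking random walks \cite{ABLS}. The bottleneck argument behind (2) is analogous to the conductance bound for lifted Markov chains \cite{CLP}. Applying a rotation a random number of times is a device from quantum search \cite{BBHT}.

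Section \ref{sec:2} describes the weighted iteration, and Section \ref{sec:3} presents the schedules. Their convergence is proved in Section \ref{sec:4}. Section \ref{sec:5} constructs the examples that give the lower bounds, and Section \ref{sec:6} concludes.

\section{The weighted RPIA method}\label{sec:2}

The coordinates of the data points can be fitted separately, so we consider scalar data. All spaces are real and finite-dimensional, and $\nm{\cdot}$ is the Euclidean norm.

Consider the problem of minimizing $\nm{f-Ap}$, and let $p^*$ be a minimizer. Partition the columns of $A$ into blocks $A_1,\dots,A_q$, and the control points accordingly. A \emph{step} on block $c$ with weight $\omega\in[0,2]$ is
\begin{equation}\label{eq:step}
p_c\leftarrow p_c+\omega A_c^{\dagger}(f-Ap),
\end{equation}
where $\dagger$ denotes the pseudoinverse. A \emph{schedule} is any rule for choosing the blocks and weights of successive steps. Unless stated otherwise, it may be random and may depend on $A$, $f$, $p^*$ and all iterates.

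Let $V_c$ be the range of $A_c$, and let $H=V_1+\dots+V_q$. Let $P_c$ be the orthogonal projector of $H$ onto $V_c$, and put
\[
R_c=I-2P_c,\qquad S=P_1+\dots+P_q .
\]
The \emph{gap} of the problem is the smallest eigenvalue of $S$ on $H$. The \emph{error} is $z=A(p-p^*)\in H$, so that $\nm{f-Ap}^2=\nm{f-Ap^*}^2+\nm z^2$. Every vector of $H$ is the error of some initial control points. Since $f-Ap^*$ is orthogonal to $H$, step \eqref{eq:step} maps $z$ to
\begin{equation}\label{eq:convex}
z'=z-\omega P_cz=\Bigl(1-\frac\omega2\Bigr)z+\frac\omega2R_cz,
\qquad
\nm{z'}^2=\nm z^2-\omega(2-\omega)\nm{P_cz}^2 .
\end{equation}
We write $z_T$ for the error after $T$ steps. Whatever the schedule does, $z_T$ is a convex combination of vectors $gz_0$, where $g$ is the product of a subsequence of the reflections belonging to the steps taken.

\begin{remark}
The weighted RPIA of \cite{WL} has $A_c^T/\nm{A_c}_F^2$ in place of $A_c^\dagger$. The two steps coincide for single control points. They coincide up to a rescaling of the weight when each block has orthonormal columns, which can be arranged by a change of basis within each block. The lower bounds of Sections \ref{sec:5.1} and \ref{sec:5.2} use such blocks. They therefore apply to the step of \cite{WL} for all weights that do not increase the error.
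\end{remark}

\begin{remark}
Since $S\succeq AA^T/\nm A^2$ on $H$, the gap is at least $1/\kappa$, where $\kappa$ is the ratio of the extreme positive eigenvalues of $A^TA$. Choosing the block uniformly at random with $\omega=1$ gives $\E\nm{z_T}^2\le(1-\lambda/q)^T\nm{z_0}^2$ when the gap is at least $\lambda$, by \eqref{eq:convex}. With memory, the Chebyshev method for $S$ halves the error in $O(\sqrt{q/\lambda})$ iterations.
\end{remark}

\subsection{The case of curves}
Let $A$ be the collocation matrix of B-splines of order $k\ge2$, that is, of degree $k-1$. Divide the control points into consecutive blocks of at least $k-1$ points. The nonzero entries of a row lie in $k$ consecutive columns. Hence each row meets at most two blocks, and these are adjacent.

In particular, the even-numbered blocks are mutually orthogonal, and so are the odd-numbered ones. We call their unions the \emph{colors} $0$ and $1$. A step on a color is the same as one step on each of its blocks, and both partitions have the same gap.

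\subsection{The case of surfaces}
Partition each of the two index directions as above. The products of the blocks are called \emph{patches}. They have four colors $a\in\{0,1\}^2$, and patches of the same color are mutually orthogonal for any data sites.

For gridded data, as in \cite{WL}, the matrix is the Kronecker product of two univariate collocation matrices $A^{(1)}$ and $A^{(2)}$. Let $X$ be the array of control points and $F$ the array of data. The step on the patch $\mathrm I\times\mathrm J$ is
\[
X_{\mathrm I,\mathrm J}\leftarrow X_{\mathrm I,\mathrm J}
+\omega\,\bigl(A^{(1)}_{:,\mathrm I}\bigr)^\dagger\bigl(F-A^{(1)}XA^{(2)T}\bigr)\bigl(A^{(2)}_{:,\mathrm J}\bigr)^{\dagger T},
\]
so the Kronecker product is never formed.

More generally, a \emph{tensor-product problem} has the matrix $A^{(1)}\otimes\dots\otimes A^{(d)}$, where the columns of each factor are split into two colors. Its $2^d$ blocks, again called colors, have the projectors
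\[
P_a=P^{(1)}_{a_1}\otimes\dots\otimes P^{(d)}_{a_d},\qquad a\in\{0,1\}^d .
\]
Its gap is the product of the gaps of the factors.

\section{The schedules}\label{sec:3}

Each schedule uses only the partition and a lower bound $\lambda\in(0,1]$ for the gap.

\subsection{The case of arbitrary blocks}
A weight close to $2$ makes a step close to a reflection, and two successive reflections on the same block cancel. Algorithm \ref{alg:1} excludes this cancellation.

\begin{algorithm}[htb]
\caption{Weighted RPIA without immediate repetition.}\label{alg:1}
\begin{algorithmic}[1]
\Require Initial control points, $q\ge3$ blocks, the bound $\lambda$, and the number of steps $T$.
\State set $\omega=2-\sqrt\lambda$ and $c_0=1$;
\For{$t=1,\dots,T$}
\State draw $c_t$ uniformly from $\{1,\dots,q\}\setminus\{c_{t-1}\}$;
\State perform step \eqref{eq:step} on block $c_t$ with weight $\omega$.
\EndFor
\end{algorithmic}
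\end{algorithm}

\subsection{The case of curves}
Here we use block SOR. Each round visits the blocks in one fixed but arbitrary order, with the weight
\begin{equation}\label{eq:sorweight}
\omega=\frac{2}{1+\sqrt\lambda}.
\end{equation}

\subsection{The case of surfaces}
Consider a tensor-product problem. For a color $a$, let $a^i$ be $a$ with its $i$th bit changed. For $J\subseteq\{1,\dots,d\}$ define
\begin{equation}\label{eq:gray}
G_{a,\emptyset}=R_a,\qquad
G_{a,J}=G_{a,J\setminus\{i\}}\,G_{a^i,J\setminus\{i\}}^{-1}\quad\text{with } i=\max J .
\end{equation}
This is a product of $2^{|J|}$ reflections of distinct colors, taken in Gray-code order. It is carried out by one round with all weights equal to $2$. For example,
\[
G_{00,\{1,2\}}=R_{00}R_{10}R_{11}R_{01}.
\]

\begin{algorithm}[htb]
\caption{Weighted RPIA for gridded data.}\label{alg:2}
\begin{algorithmic}[1]
\Require Initial control points, a tensor-product problem, the bound $\lambda$, and the number of cycles $\ell$.
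\State set $N=\lceil\sqrt{2/\lambda}\,\rceil$;
\For{$j=1,\dots,\ell$}
\State draw $a\in\{0,1\}^d$, $J\subseteq\{1,\dots,d\}$ and $t\in\{0,\dots,N-1\}$ uniformly and independently;
\State perform the round $G_{a,J}$ a total of $t$ times;
\State perform one step on color $a$ with weight $1$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analyses}\label{sec:4}

\subsection{The case of arbitrary blocks}

\begin{theorem}\label{thm:upper}
Let $q\ge3$ and $0<\lambda\le1/324$. On every problem with $q$ blocks and gap at least $\lambda$, Algorithm \ref{alg:1} satisfies
\[
\bigl(\E\nm{z_T}^2\bigr)^{1/2}\le\sqrt e\,\exp\Bigl(-(1-18\sqrt\lambda)\,\frac{2\lambda T}{q-2}\Bigr)\nm{z_0}
\qquad\text{for all }T\ge0 .
\]
\end{theorem}

\begin{proof}
Write $\nm y_*^2=\ip y{S^{-1}y}$. For vectors $y_c\in V_c$ we have
\begin{equation}\label{eq:dual}
\Bigl\|\sum_cy_c\Bigr\|_*^2\le\sum_c\nm{y_c}^2 .
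\end{equation}
Indeed, if $y=\sum_cy_c$ and $x=S^{-1}y$, then $\nm y_*^2=\sum_c\ip{y_c}{P_cx}$ and $\sum_c\nm{P_cx}^2=\nm y_*^2$. Now apply the Cauchy--Schwarz inequality.

Put
\[
\beta=\frac{\omega}{q-\omega},\qquad \nu=(q-1)\beta=\omega+\beta(\omega-1),\qquad M=\frac{\nu^2}{\omega(2-\omega)},
\]
and define
\[
y_t=z_t+\beta P_{c_t}z_t,\qquad \Phi_t=\nm{y_t}_*^2+M\nm{z_t}^2 .
\]
Fix $t$, abbreviate $z=z_t$, $P=P_{c_t}$ and $P'=P_{c_{t+1}}$, and let $\E_t$ denote expectation given the first $t$ steps. Then
\[
y_{t+1}=z-\omega P'z+\beta(1-\omega)P'z=z-\nu P'z .
\]
Since $\E_tP'=(S-P)/(q-1)$, it follows that
\[
y_t-y_{t+1}=\beta Pz+\nu P'z,\qquad \E_t(y_t-y_{t+1})=\beta Sz .
\]
We expand the square and use \eqref{eq:dual}, which applies because $c_{t+1}\ne c_t$. This gives
\[
\E_t\nm{y_{t+1}}_*^2\le\nm{y_t}_*^2-2\beta\ip{y_t}{z}+\beta^2\nm{Pz}^2+\nu^2\,\E_t\nm{P'z}^2 .
\]
Here $\ip{y_t}z=\nm z^2+\beta\nm{Pz}^2$. By \eqref{eq:convex}, $M\nm{z_{t+1}}^2=M\nm z^2-\nu^2\nm{P'z}^2$. Therefore
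\begin{equation}\label{eq:drift}
\E_t\Phi_{t+1}\le\Phi_t-2\beta\nm{z_t}^2 .
\end{equation}

By the gap assumption and \eqref{eq:dual}, $\Phi_t\le\Gamma\nm{z_t}^2$ with $\Gamma=(\lambda^{-1/2}+\beta)^2+M$. Let $\alpha=2\beta/\Gamma$, which is at most $1/2$ because $\Gamma\ge(1+\beta)^2$. Then \eqref{eq:drift} gives $\E\Phi_t\le e^{-\alpha t}\Gamma\nm{z_0}^2$.

Let $K=\lceil1/\alpha\rceil$ and suppose that $T+1\ge K$. Sum \eqref{eq:drift} over $T+1-K\le t\le T$ and use that $\nm{z_t}$ is nonincreasing. We obtain $2\beta K\,\E\nm{z_T}^2\le\E\Phi_{T+1-K}$, and hence
\begin{equation}\label{eq:ms}
\E\nm{z_T}^2\le e^{1-\alpha T}\nm{z_0}^2 .
\end{equation}
If $T+1<K$, then $\alpha T<1$ and \eqref{eq:ms} is immediate.

Finally let $s=\sqrt\lambda$, so that $\omega=2-s$. For $q\ge3$,
\[
\frac{2}{q-2}\cdot\frac{1-s/2}{1+s}\le\beta\le2,\qquad
M=\frac{\omega}{s}\Bigl(\frac{q-1}{q-\omega}\Bigr)^2\le\frac8s .
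\]
Thus $\lambda\Gamma\le(1+2s)^2+8s\le1+16s$, and $\alpha\ge(1-18s)\,4\lambda/(q-2)$. Taking square roots in \eqref{eq:ms} completes the proof.
\end{proof}

\subsection{The case of curves}

The hypothesis of the next theorem holds for the curve partitions of Section \ref{sec:2}. It also holds for closed curves with an odd number of blocks, where Property A fails. The statement is in the spirit of Kahan's theorem for Stieltjes matrices \cite{Kahan}, but needs no sign condition.

\begin{theorem}\label{thm:curve}
Suppose that $A$ has full column rank, that the gap is at least $\lambda$, and that each row of $A$ has nonzero entries in at most two blocks. Then block SOR with the weight \eqref{eq:sorweight}, in any fixed order, has after $\ell$ rounds an error $z$ with
\[
\nm z^2\le3\,\bigl(1-\sqrt\lambda/3\bigr)^\ell\nm{z_0}^2 .
\]
\end{theorem}

\begin{proof}
Number the blocks in the order of the round. Replace the columns of each block by an orthonormal basis of their span. This changes neither the errors nor the hypothesis on the rows. Now $A^TA=I+L+L^T\succeq\lambda I$, with $L$ strictly block lower triangular. In particular $\lambda\le1$.

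Split $A=A'+A''$. In each row, $A'$ contains the entries of the first block that the row meets, and $A''$ contains those of the second, if there is one. Then $A'^TA'+A''^TA''=I$ and $A''^TA'=L$. With $B=A''-A'$ and $K=L-L^T$ we obtain
\begin{equation}\label{eq:AB}
A^TA+B^TB=2I,\qquad B^TA=K+D,
\end{equation}
where $D=A''^TA''-A'^TA'$ is symmetric.

Let $x$ and $x'$ be the values of $p-p^*$ before and after a round. Put $\delta=x'-x$, $m=x'+x$ and $s=\sqrt\lambda$. The SOR equation $(\omega^{-1}I+L)\delta=-A^TAx$ is equivalent to
\begin{equation}\label{eq:sor}
(sI+K)\delta=-A^TAm .
\end{equation}
Let $\Delta$ denote the increment of a quantity from $x$ to $x'$. By \eqref{eq:AB}, $\ip{Bx}{Ax}=x^TDx$ and
\[
m^TK\delta=\Delta\ip{Bx}{Ax}-\ip{Am}{B\delta}.
\]
Taking the inner product of \eqref{eq:sor} with $\delta$ and with $m$ therefore gives
\[
\Delta\nm{Ax}^2=-s\nm\delta^2,\qquad
\Delta\bigl(s\nm x^2+\ip{Bx}{Ax}\bigr)=-\nm{Am}^2+\ip{Am}{B\delta}.
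\]

Define $\Phi(x)=2\nm{Ax}^2+s^2\nm x^2+s\ip{Bx}{Ax}$. Using $2\nm\delta^2=\nm{A\delta}^2+\nm{B\delta}^2$, we find
\begin{align*}
\Delta\Phi&=-s\bigl(\nm{A\delta}^2+\nm{B\delta}^2+\nm{Am}^2-\ip{Am}{B\delta}\bigr)\\
&\le-\tfrac34s\bigl(\nm{A\delta}^2+\nm{Am}^2\bigr)\le-\tfrac32s\nm{Ax}^2 .
\end{align*}
Since $s\nm x\le\nm{Ax}$ and $\nm{Bx}\le\sqrt2\nm x$, we have $\frac32\nm{Ax}^2\le\Phi(x)\le\frac92\nm{Ax}^2$. Hence $\Phi(x')\le(1-s/3)\Phi(x)$, and the theorem follows.
\end{proof}

\subsection{The case of surfaces}

\begin{theorem}\label{thm:gray}
For each $d\ge1$ there is $\eta_d>0$ with the following property. On every tensor-product problem with $d$ factors of full column rank and gap at least $\lambda$, the error $z$ after $\ell$ cycles of Algorithm \ref{alg:2} satisfies
\[
\E\nm z^2\le(1-\eta_d)^\ell\nm{z_0}^2 .
\]
Each cycle takes at most $\lceil\sqrt{2/\lambda}\,\rceil$ rounds.
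\end{theorem}

\begin{proof}
A cycle started from $z$ decreases the squared error by $\nm{P_aG_{a,J}^tz}^2$. We show that the expectation of this quantity is at least $\eta_d\nm z^2$.

\emph{Step 1: reduction to planes.} Two orthogonal projectors decompose a space into mutually orthogonal invariant lines and planes, and on each plane both have rank one \cite{Halmos}. Apply this to each factor. By full column rank, exactly one of the two projectors is nonzero on each line. We enlarge such a line to a plane on which the projectors have orthogonal ranges of dimension one. The gap of a factor of full column rank is at most $1$, so it does not decrease.

The tensor product is then an orthogonal sum of invariant products of planes, and it suffices to treat one of them. So let each factor be $\R^2$, with two lines at an angle $\theta_i\in(0,\pi/2]$ as its colors. The gap of this factor is $1-\cos\theta_i\le\sin^2\theta_i$. Hence
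\begin{equation}\label{eq:sigma}
\sigma_J:=\prod_{i\in J}\sin\theta_i\ge\sqrt\lambda\qquad\text{for all }J .
\end{equation}

\emph{Step 2: the rounds are rotations.} Fix $a$. Let $u_i$ be a unit vector on the line of color $a_i$, and let $u_i^\perp$ be a unit normal to it. Let $e_J$ be the tensor product with factors $u_i^\perp$ for $i\in J$ and $u_i$ for $i\notin J$. Then $P_a=e_\emptyset e_\emptyset^T$. Put $W_J=\spn\{e_{J'}:J'\subseteq J\}$.

Every reflection in $G=G_{a,J}$ fixes $W_J^\perp$ pointwise. We claim that
\begin{align}
G+G^{-1}&=(2-4\sigma_J^2)I\quad\text{on }W_J,\label{eq:iso}\\
|\ip{Ge_\emptyset}{e_J}|&=2\sigma_J\prod_{i\in J}\cos\theta_i\quad\text{if }J\neq\emptyset .\label{eq:comp}
\end{align}
For $J=\emptyset$ we have $G=-I$ on $W_J$, so \eqref{eq:iso} holds. Otherwise let $i=\max J$ and $J'=J\setminus\{i\}$, and identify $W_J$ with $W_{J'}\otimes\R^2$. Let $U$ be the restriction of $G_{a,J'}$ to $W_{J'}$. Let $Q=u_iu_i^T$, and let $Q'$ be the projector onto the other line of the $i$th factor. By \eqref{eq:gray}, on $W_J$,
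\begin{equation}\label{eq:factor}
G=\bigl(I+(U-I)\otimes Q\bigr)\bigl(I+(U^{-1}-I)\otimes Q'\bigr).
\end{equation}

By induction, each complex eigenvalue $\zeta$ of $U$ satisfies $|\zeta-1|^2=2-\zeta-\bar\zeta=4\sigma_{J'}^2$. The corresponding $2\times2$ block of \eqref{eq:factor} has determinant $1$ and trace
\[
2+(\zeta-1)+(\bar\zeta-1)+|\zeta-1|^2\cos^2\theta_i=2-4\sigma_J^2 .
\]
The Cayley--Hamilton theorem gives \eqref{eq:iso}.

The first factor in \eqref{eq:factor} is orthogonal and fixes $e_J$. Therefore
\[
|\ip{Ge_\emptyset}{e_J}|=|\ip{(U^{-1}-I)e_\emptyset}{e_{J'}}|\,\sin\theta_i\cos\theta_i .
\]
The first factor on the right equals $2$ if $J'=\emptyset$. Otherwise it equals $|\ip{Ue_\emptyset}{e_{J'}}|$, by \eqref{eq:iso} for $J'$. This proves \eqref{eq:comp}.

\emph{Step 3: averaging over $t$.} Let $J_0=\{i:\theta_i\le\pi/4\}$ and $\emptyset\ne J\subseteq J_0$. Write $\sigma_J=\sin\psi$ with $0<\psi\le\pi/4$. By \eqref{eq:iso}, on $W_J$,
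\[
G=\cos(2\psi)I+\sin(2\psi)\,\Omega,\qquad \Omega^T=-\Omega,\quad\Omega^2=-I .
\]
The vector $w_J=\Omega e_\emptyset\in W_J$ has norm $1$, and \eqref{eq:comp} gives
\begin{equation}\label{eq:diag}
|\ip{w_J}{e_J}|=\frac{\prod_{i\in J}\cos\theta_i}{\cos\psi}\ge2^{-d/2}.
\end{equation}
Put $x=\ip z{e_\emptyset}$ and $y=\ip z{w_J}$. Then $\nm{P_aG^tz}=|x\cos(2\psi t)-y\sin(2\psi t)|$. By \eqref{eq:sigma}, $N\sin2\psi\ge N\sqrt{2\lambda}\ge2$. Summing a geometric series yields
\[
\frac1N\sum_{t=0}^{N-1}\nm{P_aG^tz}^2\ge\frac{x^2+y^2}{2}\Bigl(1-\frac1{N\sin2\psi}\Bigr)\ge\frac14\ip z{w_J}^2 .
\]
With $w_\emptyset=e_\emptyset$, the left side is at least $\frac14\ip z{w_J}^2$ for $J=\emptyset$ as well.

\emph{Step 4: averaging over $J$ and $a$.} Order the subsets of $J_0$ by size. The matrix of the vectors $w_J$ in the basis $e_J$ of $W_{J_0}$ is triangular, has unit columns, and satisfies \eqref{eq:diag}. Such matrices of order at most $2^d$ form finitely many compact sets of invertible matrices. Hence there is $\gamma_d>0$ with
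\[
\sum_{J\subseteq J_0}\ip z{w_J}^2\ge\gamma_d\nm{\Pi_az}^2,
\]
where $\Pi_a$ is the orthogonal projector onto the space $W_{J_0}$ belonging to $a$.

The sum $\sum_a\Pi_a$ is a tensor product. Its $i$th factor is $2I$ for $i\in J_0$, and $P_0^{(i)}+P_1^{(i)}\succeq(1-\cos\frac\pi4)I\succeq\frac14I$ for $i\notin J_0$. Each pair $(a,J)$ has probability $4^{-d}$. The expected decrease is thus at least $4^{-2d-1}\gamma_d\nm z^2$.
\end{proof}

\begin{remark}
For fixed $d$, no schedule of steps on colors improves the order $\lambda^{-1/2}$. If $z_0$ is a unit eigenvector of $S$ with eigenvalue $\lambda$, then $\nm{P_az_0}\le\sqrt\lambda$ for all $a$. Hence $\ip{z_T}{z_0}\ge1-2T\sqrt\lambda$.
\end{remark}

\section{Lower bounds}\label{sec:5}

Any subspaces $V_1,\dots,V_q$ of a coordinate space define a least-squares problem: take an orthonormal basis of $V_c$ as the columns of $A_c$. Coordinate vectors are denoted by $\delta_u$.

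\subsection{The case of arbitrary blocks}\label{sec:5.1}

We first show that the exponent in Theorem \ref{thm:upper} is asymptotically optimal.

\begin{theorem}\label{thm:lower}
Let $q\ge3$, $0<\lambda\le1/324$ and $T\ge1$. There are a problem with $q$ blocks and gap greater than $\lambda$, and an initial error $z_0$, such that every schedule gives
\[
\nm{z_T}>\exp\Bigl(-(1+18\sqrt\lambda)\,\frac{2\lambda T}{q-2}\Bigr)\nm{z_0}.
\]
The problem depends on $T$ and is not required to have full column rank.
\end{theorem}

\begin{proof}
Put
\[
u=(1+18\sqrt\lambda)\frac{2\lambda}{q-2},\qquad r=\frac1{1+u},\qquad b=\sqrt{1-r^2},\qquad \ell=T+1 .
\]
Call a word in the letters $1,\dots,q$ \emph{reduced} if adjacent letters differ. Take one coordinate $\delta_w$ for each reduced word of length $|w|\le\ell$, including the empty word. For each letter $c$ define a symmetric orthogonal matrix $R_c$ by
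\[
R_c\delta_\emptyset=r\delta_\emptyset+b\delta_c,\qquad R_c\delta_c=b\delta_\emptyset-r\delta_c,
\]
together with the following rules for nonempty words $w$ that do not begin with $c$. If $|w|<\ell$, then $R_c$ exchanges $\delta_w$ and $\delta_{cw}$. If $|w|=\ell$, then $R_c\delta_w=-\delta_w$. Let $V_c$ be the range of $P_c=(I-R_c)/2$, and let $z_0=\delta_\emptyset$.

For a reduced word $c_1\cdots c_m$ with $m\le\ell$, induction on $m$ gives
\[
R_{c_1}\cdots R_{c_m}\delta_\emptyset=r^m\delta_\emptyset+b\sum_{j=1}^mr^{m-j}\delta_{c_1\cdots c_j}.
\]
Since $R_c^2=I$, every product $g$ of at most $T$ reflections satisfies $\ip{gz_0}{z_0}\ge r^T$. By \eqref{eq:convex},
\[
\nm{z_T}\ge\ip{z_T}{z_0}\ge r^T>e^{-uT}.
\]

It remains to bound the gap. The symmetric matrix $C=\sum_cR_c$ has nonnegative off-diagonal entries. Define a positive vector $h$ by
\[
h_\emptyset=1,\qquad h_w=\frac b{qr}\bigl((q-1)r\bigr)^{1-|w|}\quad(w\ne\emptyset),
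\]
and let $\Lambda=(q-1)r+1/r$. The ratio $(Ch)_w/h_w$ equals
\[
\begin{cases}
qr+b^2/r=\Lambda,& w=\emptyset,\\
qr-r+1/r=\Lambda,& |w|=1,\\
(q-1)r+1/r=\Lambda,& 1<|w|<\ell,\\
(q-1)r-(q-1)<\Lambda,& |w|=\ell .
\end{cases}
\]
The Collatz--Wielandt bound, applied to the nonnegative matrix $C+qI$, gives $C\preceq\Lambda I$. Hence the smallest eigenvalue of $S=(qI-C)/2$ is at least
\[
\frac{q-\Lambda}2=\frac{u(q-2-u)}{2(1+u)}\ge\lambda(1+18\sqrt\lambda)(1-2u).
\]
Since $u\le4\lambda$ and $\sqrt\lambda\le1/18$, the right side exceeds $\lambda$.
\end{proof}

\begin{remark}
The proof uses only that $z_T$ is a convex combination of products of at most $T$ reflections applied to $z_0$. The bound therefore also holds for averaged iterations of Cimmino or Douglas--Rachford type, if $T$ counts the reflections in the longest product. The subspaces $V_c$ can also be read as the row spaces of the blocks of a consistent linear system of full column rank. Theorems \ref{thm:upper} and \ref{thm:lower} then give the optimal worst-case rate of relaxed block Kaczmarz methods.
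\end{remark}

For problems of full column rank we use graphs. The \emph{graph model} of a connected graph with $N$ vertices and a root $o$ has one coordinate per vertex. Its columns are the \emph{root vector} $\delta_o$ and one vector $(\delta_u-\delta_v)/\sqrt2$ for each edge $uv$. They may be grouped into blocks in any way such that columns in the same block have disjoint supports. Then
\begin{equation}\label{eq:graph}
\ip z{Sz}=z_o^2+\frac12\sum_{uv}(z_u-z_v)^2 .
\end{equation}
For a tree, the model has full column rank.

\begin{lemma}\label{lem:bottle}
In a graph model let $z_0=(1,\dots,1)^T$. If a schedule has used the block of the root vector at most $t$ times, then its error satisfies $\nm z\ge(1-2t/N)\nm{z_0}$.
\end{lemma}

\begin{proof}
Each reflection permutes the coordinates, except that the reflection of the root block also changes one sign. A product $g$ containing that reflection at most $t$ times maps $z_0$ to a vector with entries $\pm1$, at most $t$ of which are negative. Thus $\ip{gz_0}{z_0}\ge N-2t$. The same holds for convex combinations.
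\end{proof}

An \emph{overlap pattern} is a family $\mathcal N$ of subsets of $\{1,\dots,q\}$ that contains all singletons and is closed under taking subsets. A problem has pattern $\mathcal N$ if, for every row of $A$, the set of blocks in which that row has nonzero entries belongs to $\mathcal N$.

\begin{theorem}\label{thm:dich}
Let $\mathcal N$ be an overlap pattern and $0<\lambda\le1/21$. Consider the problems of full column rank with pattern $\mathcal N$ and gap greater than $\lambda$.
\begin{enumerate}[\rm(1)]
\item If $\mathcal N$ contains no set of three blocks, then block SOR with the weight \eqref{eq:sorweight} halves the error of every such problem within $\lceil8/\sqrt\lambda\,\rceil$ rounds.
\item Otherwise there are such a problem and an initial error $z_0\ne0$ for which every schedule of at most $1/(105\lambda)$ rounds leaves $\nm z\ge\frac35\nm{z_0}$.
\end{enumerate}
\end{theorem}

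\begin{proof}
Part (1) follows from Theorem \ref{thm:curve}, because $3\ln12<8$.

For (2), take the graph model of a complete binary tree with $N=2^{h+1}-1$ vertices, where $h\ge1$ is maximal with $7N\le1/\lambda$. Then $3N\ge2N+1>1/(7\lambda)$. Each vertex lies in the support of at most three columns. Working down from the root, we distribute the columns among three blocks that form a set of $\mathcal N$, so that columns sharing a vertex lie in different blocks. Each remaining block receives one new coordinate of its own.

Put $\varepsilon_o=z_o$. For $v\ne o$, let $\varepsilon_v$ be $z_v$ minus the value at the parent of $v$. Write $|v|$ for the depth of $v$, and $v\le u$ if $v$ lies on the path from $o$ to $u$. Since $\sum_{j\ge0}2^{-j/2}<7/2$, the Cauchy--Schwarz inequality gives
\[
z_u^2\le C_0\sum_{v\le u}2^{|v|/2}\varepsilon_v^2\qquad\text{with }C_0<7/2 .
\]
There are at most $2^{-|v|}N$ vertices $u$ with $v\le u$. Summing over $u$ and using \eqref{eq:graph}, we get $\nm z^2\le2C_0N\ip z{Sz}$. So the gap exceeds $1/(7N)\ge\lambda$. Finally $1/(105\lambda)<N/5$, and Lemma \ref{lem:bottle} applies.
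\end{proof}

\subsection{The case of single columns}\label{sec:5.2}

When the blocks are $n$ single columns of unit length, the unweighted RPIA halves the root mean square error in $O(n/\lambda)$ steps. The next result shows that, in the worst case, even a schedule designed for the given matrix cannot reduce this total number of steps by more than a constant factor.

\begin{theorem}\label{thm:single}
There is $c>0$ with the following property. There are rank-deficient matrices with $n$ unit columns, each forming its own block, and with arbitrarily small gap $\lambda$, such that for every schedule that does not depend on the initial error and every $T<cn/\lambda$, some initial error gives $\E\nm{z_T}>\frac12\nm{z_0}$.
\end{theorem}

\begin{proof}
There are $\gamma\in(0,1]$ and $3$-regular graphs on $\{1,\dots,D\}$, for arbitrarily large $D$, whose Laplacians $L$ have second eigenvalue at least $\gamma$ \cite{HLW}. Form a graph on the $N=D2^D$ vertices $(x,j)\in\{\pm1\}^D\times\{1,\dots,D\}$. Join $(x,j)$ to $(x,j')$ when $jj'$ is an edge of the $3$-regular graph. Also join $(x,j)$ to $(x',j)$ when $x'$ differs from $x$ only in position $j$, and call this an edge of type $j$. The columns are the $n=2N$ vectors $(\delta_u-\delta_v)/\sqrt2$ of the edges. The space $H$ consists of the vectors with sum zero.

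The operator $S$ preserves the space of vectors $g(j)\prod_{i\in J}x_i$ for each $J\subseteq\{1,\dots,D\}$. On this space it has the quadratic form
\[
Q(g)=\tfrac12\ip g{Lg}+\sum_{j\in J}g(j)^2 .
\]
Let $g_0$ be $g$ minus its mean, so that $\nm{g_0}^2\le\ip g{Lg}/\gamma$. If $j\in J$, then
\[
\nm g^2\le2Dg(j)^2+(2D+1)\nm{g_0}^2\le(6D/\gamma)\,Q(g).
\]
For $J=\emptyset$ and $g=g_0$ the resulting bound holds as well. Hence $\lambda\ge\gamma/(6D)$. The vectors $z^{(j)}(x,i)=x_j$ lie in $H$ and show that $\lambda\le1/D$.

For some $j$, the schedule takes in expectation at most $T/D$ steps on edges of type $j$. Take $z_0=z^{(j)}$. On vectors with entries $\pm1$, a reflection of type $j$ changes the inner product with $z_0$ by at most $4$, and every other reflection preserves it. As in Lemma \ref{lem:bottle},
\[
\E\nm{z_T}\ge\Bigl(1-\frac{4T}{ND}\Bigr)\nm{z_0}.
\]
This exceeds $\frac12\nm{z_0}$ for $T<nD/16$, so we may take $c=\gamma/96$.
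\end{proof}

\subsection{The case of surfaces}

We now transfer the lower bounds of Section \ref{sec:5.1} to B-spline surfaces. Fix an order $k\ge3$. Use the tensor-product B-splines with integer knots, where the $i$th univariate B-spline is supported on $[i,i+k]$. The patch $(a,b)$ consists of the control points with indices in
\[
\{ka,\dots,ka+k-1\}\times\{kb,\dots,kb+k-1\}.
\]
A \emph{scattered-data problem} is the least-squares problem for a finite rectangle of patches and arbitrary data sites. Sites may be repeated, which amounts to giving them positive integer weights.

\begin{lemma}\label{lem:real}
Let $X\subset\Z^2$ be finite. To finitely many edges $e$ of the lattice $\Z^2$ assign nonzero vectors $g_e\in\R^X$, each supported on the endpoints of $e$, that together span $\R^X$. Then there are distinct patches $\pi(e)$ and a sequence of scattered-data problems on a fixed control net with the following properties.
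\begin{enumerate}[\rm(1)]
\item Each problem has, up to isometry, $H=\R^X\oplus\bigoplus_\pi Y_\pi$, with fixed coordinate spaces $Y_\pi$.
\item The space $V_\pi$ of each patch has a basis that converges along the sequence. The limit is the coordinate basis of $Y_\pi$, together with $g_e$ if $\pi=\pi(e)$.
\item If the $g_e$ are linearly independent, the problems have full column rank.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(ka+k-1,ka+k)\times(kb+k-1,kb+k)$ the \emph{private cell} of the patch $(a,b)$. Only the $k^2$ B-splines of this patch are nonzero there. They restrict to a basis of the space $\mathcal P$ of polynomials of degree at most $k-1$ in each variable. We thus identify the splines spanned by the patch with $\mathcal P$.

Call the point $(ka+\frac12,kb+\frac12)$ the \emph{junction} $(a,b)$. The splines of the patch $(a,b)$ vanish at all junctions except its four corners $\{a,a+1\}\times\{b,b+1\}$. In each variable, the left corner involves only the first B-spline of the patch, and the right corner involves only the other $k-1$. Hence the four corner values are linearly independent functionals on $\mathcal P$.

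Identify $(i,j)\in\Z^2$ with the junction $(i+j,i-j)$. Each lattice edge $e$ becomes a diagonal of a patch $\pi(e)$, and distinct edges give distinct patches. Take a control net containing all patches that have a corner in $X$, and place one data site at each junction in $X$.

Let $\pi=\pi(e)$. The elements of $\mathcal P$ whose splines have the values $g_e$ on $X$ form an affine space of dimension at least $k^2-4\ge2$. There are two points of the private cell whose evaluations are independent on its direction space. So it contains a polynomial that changes sign in the cell.

Irreducible polynomials of degree exactly $k-1$ in each variable are dense in $\mathcal P$. Indeed, the products of polynomials of bidegrees $(i,j)$ and $(k-1-i,k-1-j)$ form a set of codimension at least $i(k-1-j)+j(k-1-i)$, which is positive unless one factor is constant. We can therefore choose an irreducible $\varphi_\pi\in\mathcal P$ of full bidegree that changes sign in the private cell and whose spline has values on $X$ arbitrarily close to $g_e$.

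The polynomial $\varphi_\pi$ has infinitely many zeros in the cell. By B\'ezout's theorem, an element of $\mathcal P$ that vanishes at all of them is divisible by $\varphi_\pi$, and hence is a scalar multiple of it. Thus $k^2-1$ of these zeros have linearly independent evaluation functionals. We take them as the \emph{private sites} of $\pi$. For a patch not of the form $\pi(e)$, we take $k^2$ points of its private cell that are unisolvent for $\mathcal P$. Let $Y_\pi$ have one coordinate for each private site of $\pi$.

Repeat every private site $w$ times. The sampled values of a spline are then isometrically represented in $\R^X\oplus\bigoplus_\pi Y_\pi$ by its values on $X$ and $\sqrt w$ times its values at the private sites. For each private site of $\pi$, choose an element of $\mathcal P$ that equals $1$ there and $0$ at the other private sites. Divided by $\sqrt w$, it gives a vector of $V_\pi$ that tends to the corresponding coordinate vector as $w\to\infty$. If $\pi=\pi(e)$, the basis is completed by the vector of $\varphi_\pi$, which lies in $\R^X$ and is close to $g_e$. A diagonal choice of the $\varphi_\pi$ and $w$ proves (2).

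The limit vectors span the whole space, so (1) holds after discarding finitely many problems. If the $g_e$ are independent, then all limit vectors are independent, and (3) follows in the same way.
\end{proof}

\begin{theorem}\label{thm:scattered}
Let $k\ge3$.
\begin{enumerate}[\rm(1)]
\item Let the blocks be the patches, and let $\ell\ge2$. There is a scattered-data problem of full column rank with gap greater than $1/(4\ell^3)$, and an initial error that no schedule halves within $\ell^2/5$ rounds.
\item Without the rank condition, the same holds with a gap greater than $1/\bigl(25\ell^2(1+\ln\ell)\bigr)$.
\item Let the blocks be suitably chosen unions of patches. For $q\in\{3,4\}$, the problem in Theorem \ref{thm:lower} can be taken to be a scattered-data problem. For $0<\lambda\le1/21$, there are also a scattered-data problem of full column rank with three blocks and gap greater than $\lambda$, and an initial error that no schedule halves within $1/(105\lambda)$ rounds.
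\end{enumerate}
\end{theorem}

\begin{proof}
We use the following observation. In Lemma \ref{lem:real}, let the blocks be unions of patches such that the vectors $g_e$ within each block are independent. Then the projectors converge. The limit problem is the orthogonal sum of the problem on $\R^X$ defined by the $g_e$ and a problem with $S=I$. For a bounded number of steps, the sequences of blocks and weights form a compact set. Hence strict lower bounds on the gap and on the final error pass from the limit problem to some problem of the sequence.

For (1) and (2), let $X=\{1,\dots,\ell\}^2$ and $o=(1,1)$, and consider the graph model of a connected subgraph of the lattice with vertex set $X$. We assign the root vector to the lattice edge from $(0,1)$ to $o$. By Lemma \ref{lem:bottle}, at least $\frac35$ of the error remains after $\ell^2/5$ rounds. Only the gap has to be estimated.

For (1), take all horizontal edges and the vertical edges of the first column. This is a tree of depth $2\ell-2$. By \eqref{eq:graph} and the Cauchy--Schwarz inequality, $z_u^2\le(4\ell-3)\ip z{Sz}$ for every vertex $u$. Hence the gap exceeds $1/(4\ell^3)$.

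For (2), take all edges between points of $X$. The Laplacian of this grid has orthonormal eigenvectors with entries at most $2/\ell$ in modulus, and eigenvalues
\[
4\sin^2\frac{\pi i}{2\ell}+4\sin^2\frac{\pi j}{2\ell}\ge\frac{4(i^2+j^2)}{\ell^2},\qquad0\le i,j<\ell .
\]
Expanding $z$ in this basis gives $(z_u-z_o)^2\le\rho\sum_{vv'}(z_v-z_{v'})^2$, where
\[
\rho=4\sum_{(i,j)\ne(0,0)}\frac1{i^2+j^2}\le4\sum_{m=1}^{\ell-1}\frac{2m+1}{m^2}\le12(1+\ln\ell).
\]
Hence $z_u^2\le(1+2\rho)\ip z{Sz}$, and $1+2\rho<25(1+\ln\ell)$. This proves (2).

For (3), consider the problem in the proof of Theorem \ref{thm:lower} with $q\le4$, or the three-block binary tree in the proof of Theorem \ref{thm:dich}. In both, each block is spanned by disjointly supported vectors of the form $\alpha\delta_u+\beta\delta_v$ or $\delta_u$. Regard a vector $\delta_u$ as an edge from $u$ to an extra leaf that carries no coordinate, and put $\alpha=1$, $\beta=0$ for it. All these edges form a tree of maximum degree at most $4$. Every such tree has a subdivision that is a subgraph of $\Z^2$; see, for example, \cite{Valiant}.

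If the edge $uv$ is subdivided by $x_1,\dots,x_m$, introduce coordinates for these points and replace its vector by
\[
\alpha\delta_u+h\delta_{x_1},\quad h(\delta_{x_2}-\delta_{x_1}),\quad\dots,\quad h(\delta_{x_m}-\delta_{x_{m-1}}),\quad\beta\delta_v-h\delta_{x_m},
\]
all in the block of the original vector. These vectors are independent and sum to the original one. As $h\to\infty$, their span tends to $\spn\{\alpha\delta_u+\beta\delta_v,\delta_{x_1},\dots,\delta_{x_m}\}$.

The subdivided problem thus tends to the orthogonal sum of the original problem and a problem with $S=I$. For large $h$ it satisfies the required strict bounds and its vectors span the coordinate space. In the case of the binary tree they are also independent. Now apply Lemma \ref{lem:real}, putting $\pi(e)$ in the block of $g_e$ and all remaining patches in the first block.
\end{proof}

\section{Concluding remarks}\label{sec:6}

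With exact block solves and weights in $[0,2]$, the square-root acceleration is governed by the way the blocks overlap. At full column rank it is available when no data point is shared by three blocks, as for curves, and for tensor products of two-color problems, as for gridded surfaces. For general problems with $q\ge3$ blocks it is not available, and Algorithm \ref{alg:1} has the asymptotically optimal worst-case rate. We close with the limits of these results.

\begin{enumerate}[(1)]
\item The lower bounds do not cover weights outside $[0,2]$, for which single steps increase the fitting error, or methods with momentum.
\item The constant $2/(q-2)$ is proved optimal in the class that includes rank-deficient problems. At full column rank we proved that order $\lambda^{-1}$ steps can be needed to halve the error, but did not determine the constant.
\item For regular patches and scattered data of full rank, we do not know whether the exponent $2/3$ is sharp. Parts (1) and (2) of Theorem \ref{thm:scattered} bound the number of rounds, not the total work of a schedule that concentrates on a few patches. They are stated in terms of the gap; the ordinary condition number of these examples may be much larger than $1/\lambda$.
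\item Theorem \ref{thm:dich} classifies patterns of $A$. One can instead prescribe only the block sparsity graph of $A^TA$. Bipartite graphs then permit acceleration by Young's theory, and graphs containing a triangle exclude it by our binary tree example. Our results leave open the triangle-free graphs that are not bipartite, beginning with the pentagon.
\end{enumerate}

\end{document}
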